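# The Exact Accuracy of Linear Identification with Many Gaussian Regressors, with and without Noise Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel likelihood estimators aim to reach the Cramér–Rao bound without knowing the noise. That bound need not describe the attainable accuracy when the noise is irregular or the parameters are many. We determine the attainable accuracy in a linear model with $p\to\infty$ independent standard Gaussian regressors and an isotropic Gaussian prior of total variance $\tau$. The sample size $n$ is arbitrary. The noise vector may have any law, provided that smoothing it at variance $o(\tau)$ raises its entropy by $o(p)$.

We show that the mutual information is the expected minimum of a one-dimensional random potential, within $o(p)$. The optimal mean squared error is the expected minimizer, within $o(\tau)$ and up to an arbitrarily small relative change of $\tau$. Maximizing over mixtures gives the minimax risk for every class of noise laws that satisfies the entropy condition uniformly.

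For i.i.d. noise on $[-1,1]$ and $p=O(n)$, knowledge of the noise is asymptotically worthless if $p\sqrt\tau\gg\log^2n$. It can reduce the error by an arbitrarily large factor if $p\sqrt\tau\to0$ and $\tau\ll p/n\ll1$. In the first regime the prior can be removed, given a rate-optimal equivariant initial estimator and a well-separated minimizer. Overlapping FIR regressors are not covered, and the estimators are not claimed to run in polynomial time.

***Keywords—*** Linear system identification; Unknown noise distribution; Minimum entropy; Minimax risk; Adaptive estimation.

## 1 Introduction

How accurately a linear system can be identified depends on the law of the noise, and that law is seldom known. One therefore wants to know what accuracy is possible for a given noise, and how much of it is lost when the noise has to be learned from the same data.

The classical theory concerns a fixed number of parameters and i.i.d. noise of finite Fisher information. The Cramér–Rao lower bound (CRLB) is then attainable without noise knowledge [2, 3]. Liu and Mu [1] pursue this goal for finite impulse response (FIR) systems. Their estimated profiled maximum likelihood estimator (epMLE) minimizes a kernel estimate of the entropy of the residuals, in the manner of [4]. The cost of learning the noise is of second order in this theory. In a related white noise model, that cost has been identified with a nonparametric estimation risk [5].

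Less is known outside this setting. For the uniform noise in the simulations of [1], the CRLB is zero. Faster rates can be attained adaptively for special classes, such as symmetric log-concave laws [6–9], but adaptation can also fail [7]. Finite-sample bounds involving a smoothed Fisher information are available for symmetric location models [10]. These results concern particular classes and mostly determine rates.

When $p$ is proportional to $n$ and the noise is i.i.d. with a fixed, known law, exact constants are available. A fixed-point equation with a smoothed Fisher information describes the best convex M-estimator under log-concave noise [11]. The replica formula for the Bayes risk is proved in [12] for Gaussian noise and in [13] for general memoryless channels. Formulas of this type have been proposed for dependent vectors [14] and proved for vectors generated by layered random models [15]. We know of no proof for an arbitrary noise vector. Such generality is needed here, because *unknown* i.i.d. noise, once averaged over a prior on its law, is a dependent vector.

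Our starting point is the criterion of the epMLE. With standard Gaussian regressors, a parameter error of squared length $t$ adds Gaussian noise of variance $t$ to the residuals. The population criterion is therefore the entropy of the smoothed noise, as a function of $t$. The CRLB uses only the slope of this curve at zero. We show that the whole curve determines the optimal error.

The contributions are as follows. All of them assume independent Gaussian regressors, $p\to\infty$, and the entropy condition in Assumption 2.

(i) Under a Gaussian prior, we find the mutual information and the optimal error for any noise vector, with no relation imposed between $n$ and $p$ (Theorem 1).

(ii) We deduce the minimax risk over an arbitrary class of such noise laws (Theorem 2).

(iii) For bounded i.i.d. noise, we locate the boundary at which noise knowledge starts to matter, up to a factor $\log^2n$ (Theorem 3).

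(iv) On the favourable side of that boundary, we remove the prior. If the potential has a separated minimizer, a rate-optimal equivariant initial estimator can be improved to the oracle's exact minimax constant (Theorem 4).

The proof of Theorem 1 follows an interpolation path chosen from the model itself. This idea is due to Barbier and Macris [16]; see [17] for its Hamilton–Jacobi form. We also condition on a small amount of side information, in the spirit of the pinning lemma [18]. The additional ingredients are a local normality bound valid for every smoothed law, and a decomposition of an arbitrary law into pieces on which the length of the score concentrates.

Section 2 introduces the model. Section 3 states the formula and its consequences. Section 4 gives the estimator that needs no prior. Section 5 contains examples, and Section 6 concludes. Proofs are in the Appendix.

**Notation.** Limits are taken as $p\to\infty$, and $n$, $\tau$ and the noise law may depend on $p$. We write $h$ for differential entropy, $\mathrm{Ent}$ for discrete entropy, $I(\cdot\,;\cdot)$ for mutual information and $\mathrm{KL}$ for relative entropy. For a law $f$ on $\mathbb R$, $f_t=f*\mathcal N(0,t)$, and $J(f)$ is its Fisher information for location. The Euclidean or Frobenius norm is $|\cdot|$.

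## 2 Preliminaries

### 2.1 Linear systems with many regressors

We observe $(X,y)$, where
$$y=X\beta+\varepsilon,\qquad X=[x_1,\dots,x_p]\in\mathbb R^{n\times p},$$
and $\varepsilon$ has law $M$ on $\mathbb R^n$.

**Assumption 1.** The entries of $X$ are i.i.d. $\mathcal N(0,1)$ and independent of $\varepsilon$.

This describes a static system with $p$ inputs. It also describes an FIR system of order $p$ with white Gaussian input whose output is read once every $p$ steps. It does not describe the overlapping regressors of [1].

Except in Section 4, $\beta\sim\mathcal N(0,\tau I_p/p)$ independently of $(X,\varepsilon)$, so that $\mathbb E|\beta|^2=\tau$. Taking $\tau$ to be a large multiple of the attainable squared error gives the usual local asymptotic formulation. Define
$$I_M(\tau)=I(\beta;y\mid X),\qquad \mathrm{mmse}_M(\tau)=\mathbb E|\beta-\mathbb E[\beta\mid X,y]|^2 .$$
If $M$ is only known to lie in a class $\mathcal M$, the relevant quantity is
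$$\mathcal R(\mathcal M,\tau)=\inf_{\widehat\beta}\sup_{M\in\mathcal M}\mathbb E|\widehat\beta-\beta|^2 .$$

### 2.2 The entropy of the smoothed noise

Let $B$ be an independent standard Brownian motion in $\mathbb R^n$, and let $q_t$ be the density of $\varepsilon+B_t$. Put
$$U_t=-\nabla\log q_t(\varepsilon+B_t),\qquad A(t)=\frac12\int_0^t|U_r|^2\,dr,\qquad H(t)=\mathbb EA(t).$$
The function $H$ is increasing and concave. If $\varepsilon$ has finite variance and finite entropy, de Bruijn's identity gives $H(t)=h(\varepsilon+B_t)-h(\varepsilon)$. For i.i.d. noise, $-H(t)/n$ is then, up to a constant, the population criterion of the epMLE at squared distance $t$ from the truth.

**Assumption 2.** $\displaystyle\lim_{\eta\downarrow0}\limsup_{p\to\infty}H(\eta\tau)/p=0$.

By concavity, this implies $H(C\tau)=O(p)$ for every fixed $C$. For i.i.d. noise it holds in each of the following cases:

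- $n\tau J(f)=O(p)$;
- $f$ is uniform on $[-1,1]$ and $n\sqrt\tau=O(p)$;
- $f$ is fixed with finite variance and entropy, $n=O(p)$ and $\tau=O(1)$.

The assumption excludes atoms, and more generally a large amount of information at scales far below $\sqrt\tau$. It requires no independence, stationarity or moments.

## 3 Optimal accuracy

### 3.1 A known noise law

Define the random potential
$$\Psi_\tau(t)=A(t)+\varphi_\tau(t),\qquad \varphi_\tau(t)=\frac p2\Big(\log\frac\tau t+\frac t\tau-1\Big),\qquad t>0.$$
Its minimizers lie in $(0,\tau]$. Let $\widehat t_M(\tau)$ be the largest one. The potential does not involve the regressors.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Then*
$$I_M(\tau)=\mathbb E\min_{t>0}\Psi_\tau(t)+o(p),\tag{1}$$
*and, for every fixed $c>1$,*
$$\mathbb E\,\widehat t_M(\tau/c)-o(\tau)\le \mathrm{mmse}_M(\tau)\le \mathbb E\,\widehat t_M(c\tau)+o(\tau).\tag{2}$$

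The factor $c$ allows for jumps of the minimizer. The minimum has to be taken inside the expectation: in a mixture of two easily distinguished laws, each component has its own optimal error. In the following two cases this distinction disappears.

**Corollary 1.** *Suppose that Assumption 1 holds and that either*

*(a) the noise is i.i.d., with a law that may depend on $p$, and Assumption 2 holds; or*

*(b) the noise is a fixed stationary ergodic process with finite variance and finite differential entropy rate, $\tau$ is fixed, and $p/n$ has a limit in $(0,\infty)$.*

*Then (1) and (2) hold with $A$ replaced by $H$.*

In case (a), the minimizer solves
$$\frac1t=\frac1\tau+\frac np\,J(f_t).\tag{3}$$
This is the Bayesian CRLB with the noise smoothed by the estimation error itself. If (3) has several solutions, the potential selects among them.

### 3.2 An unknown noise law

Let $\operatorname{conv}\mathcal M$ be the set of finite mixtures of members of $\mathcal M$.

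**Theorem 2.** *Suppose that Assumption 1 holds, and that Assumption 2 holds with $H$ replaced by its supremum over $\mathcal M$. Then, for every fixed $c>1$,*
$$\sup_{M\in\operatorname{conv}\mathcal M}\mathbb E\,\widehat t_M(\tau/c)-o(\tau)\le\mathcal R(\mathcal M,\tau)\le\sup_{M\in\operatorname{conv}\mathcal M}\mathbb E\,\widehat t_M(c\tau)+o(\tau).$$

To interpret this, let $M$ be a mixture of i.i.d. laws $f$. Each coordinate of $U_t$ is then the posterior mean of the score $-f_t'/f_t$ at the corresponding coordinate of $\varepsilon+B_t$. Hence
$$\mathbb E|U_t|^2=n\big(\mathbb EJ(f_t)-\varrho_n(t)\big),$$
where $\varrho_n(t)$ is the Bayes risk of estimating that score from the $n$ smoothed observations. Only the part of the smoothed Fisher information that can be learned enters the potential. This loss can be of first order.

### 3.3 When noise knowledge matters

For a range parameter $R>0$, put
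$$\kappa(\tau)=\Big(1+\frac R{\sqrt\tau}\Big)\frac{\log^2n}p .$$
Up to the logarithm, this is the number of cells of length $\sqrt\tau$ in the range of the noise, divided by the number of parameters.

**Theorem 3.** *Suppose that Assumption 1 holds and the noise is i.i.d.*

*(a) Let $p=O(n)$, $\kappa(\tau)\to0$ and $c>1$. There is an estimator, depending only on $(c,\tau,R)$ and the data, such that*
$$\mathbb E|\widehat\beta-\beta|^2\le\mathrm{mmse}_{f}(c\tau)+o(\tau)$$
*for every sequence of laws $f$ satisfying Assumption 2 and $\mathbb P(|\varepsilon_1|>R)\le n^{-2}$.*

*(b) Let $p=o(n)$, $\tau=o(p/n)$ and $p\sqrt\tau\to0$. For each $\eta>0$ there are classes $\mathcal F$ of densities on $[-1,1]$, satisfying Assumption 2 uniformly, such that*
$$\sup_{f\in\mathcal F}\mathrm{mmse}_f(\tau)\le\eta\tau+o(\tau),\qquad \mathcal R(\mathcal F,\tau)=\tau-o(\tau).$$

In (b), an oracle removes almost all of the prior uncertainty, whereas no estimator improves appreciably on $\widehat\beta=0$ uniformly over $\mathcal F$.

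## 4 Estimation without a prior

The estimators of [1] refine a rate-optimal initial estimator. We now give the corresponding result for large $p$. The parameter is an arbitrary fixed vector and the noise is i.i.d.

**Assumption 3.** The function $W(t)=H(t)-\frac p2\log t$ has a minimizer $t_*$ that is well separated: for every $c>1$,
$$\liminf_{p\to\infty}\frac1p\inf_{t\notin[t_*/c,\,ct_*]}\big(W(t)-W(t_*)\big)>0 .$$

**Assumption 4.** An initial estimator $\widetilde\theta$ is available that is equivariant under shifts and orthogonal transformations of the parameter. For some $\eta_0>0$, its squared error is $O_P(t_*)$, uniformly over standard Gaussian designs with between $p$ and $(1+\eta_0)p$ columns.

### 4.1 The estimator

Fix a small $\eta>0$.

1. Append $\lceil\eta p\rceil$ independent Gaussian columns to $X$, obtaining $X'$ with $p'$ columns. Their true coefficients are zero. Compute $\widetilde\theta$ from $(X',y)$.
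2. For each $\tau=2^lR^2$ with integer $|l|\le\sqrt p$ and $\kappa(\tau)\le1$, draw $\lceil\exp(\eta^{3/2}p)\rceil$ independent points $\zeta\sim\mathcal N(\widetilde\theta,\tau I/p')$.
3. For each point, apply the estimator of Theorem 3(a) to $(X',y-X'\zeta)$, with $c=2$ and fresh randomization. Add $\zeta$ to obtain a candidate.
4. Select the candidate whose appended coefficients have the smallest norm. Its first $p$ coordinates form $\widehat\beta_\eta$.

Artificial regressors have been used to tune variable selection [19]. Here they measure the error of every candidate without any reference to the noise law.

**Theorem 4.** *Suppose that the noise is i.i.d. and Assumptions 1–3 hold, with $\tau=t_*$ in Assumption 2.*

*(a) For estimators that may use the noise law,*
$$\lim_{C\to\infty}\liminf_{p\to\infty}\inf_{\widehat\beta}\sup_\beta\mathbb E\min\{|\widehat\beta-\beta|^2/t_*,\,C\}\ge1 .$$

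*(b) Suppose also that Assumption 4 holds, $p=O(n)$, $\mathbb P(|\varepsilon_1|>R)\le n^{-2}$, $t_*=O(R^2)$ and $\kappa(t_*)\to0$. Then, for every $C$,*
$$\limsup_{\eta\downarrow0}\limsup_{p\to\infty}\sup_\beta\mathbb E\min\{|\widehat\beta_\eta-\beta|^2/t_*,\,C\}\le1 .$$

### 4.2 Discussion on initial estimators

Least squares (LS) has both equivariance properties. If $\limsup p/n<1$, its squared error is $O_P(p\,\mathbb E\varepsilon_1^2/n)$, and it satisfies Assumption 4 whenever this is $O(t_*)$. When $t_*$ is of smaller order, a different initial estimator is needed. We do not construct one in general.

## 5 Examples

**Case 1: finite Fisher information.** Let $f$ be fixed, $p=o(n)$ and $\tau=\Lambda p/n$. Equation (3) gives
$$\mathrm{mmse}_f(\tau)\sim\frac{p}{n\,(J(f)+1/\Lambda)},$$
which tends to the CRLB as $\Lambda\to\infty$.

**Case 2: uniform noise on $[-1,1]$.** The two edges give $J(f_t)\sim c_0t^{-1/2}$ as $t\downarrow0$. Here $c_0=\int\phi^2/\Phi\approx0.903$, with $\phi$ and $\Phi$ the standard normal density and distribution function. Let $p=o(n)$ and $\tau=\Lambda(p/n)^2$. As $\Lambda\to\infty$, the optimal root mean squared error approaches $p/(c_0n)$.

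**Case 3: proportional dimensions.** Let $p/n\to\alpha\in(0,1)$. Let $f$ be any fixed density with finite entropy and a finite moment of order greater than two. Suppose that
$$t\mapsto h(f_t)-\frac\alpha2\log t$$
has a unique minimizer. This function tends to infinity at both ends of $(0,\infty)$, so Assumption 3 holds. Theorem 4 then applies with the LS initial estimator and $R=n/\log^3n$. The minimizer is the limiting minimax squared error of the oracle, in the sense of that theorem. The same procedure attains it as $\eta\downarrow0$ for all such densities, including multimodal and discontinuous ones. For $f=\mathcal N(0,\sigma^2)$ the minimizer is $\sigma^2\alpha/(1-\alpha)$, the familiar LS risk.

## 6 Conclusion

With many independent Gaussian regressors, and under Assumption 2, the entropy curve behind kernel likelihood estimation determines the optimal error. Applied to mixtures, its pathwise version determines the minimax error when the noise law is unknown. For bounded i.i.d. noise, nothing is lost once the parameters outnumber the resolution cells of the noise by a logarithmic factor. The corresponding formula for overlapping FIR regressors, and the computational cost of attaining it, remain open.

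## Appendix

Appendix A proves the results of the main text. Appendix B contains the lemmas used there. Appendix C approximates smoothed densities, and Appendix D collects standard facts.

## Appendix A: Proofs of main results

We use the following observation several times. Projecting an estimator onto the ball of radius $2\sqrt\tau$ raises its risk by at most $o(\tau)$, because $\beta$ has exponentially small tails outside that ball. For projected estimators, changing the noise law by $o(1)$ in total variation changes the risk by $o(\tau)$. The same is therefore true of the mmse.

### A.1 Proof of Theorem 1

In proving (1), rescale so that $\tau=1$, and write $\varphi=\varphi_1$, $\Psi=\Psi_1$ and $I=I_M(1)$. Fix $s\in(0,1/8]$. For $0\le k\le p$ and $r>0$, let
$$y_{k,r}=\varepsilon+\sum_{i\le k}\beta_ix_i+B_r,$$
and let $q_{k,r}$ be its conditional density given $X$. Define
$$U_{k,r}=-\nabla\log q_{k,r}(y_{k,r}),\qquad j(k,r)=\mathbb E|U_{k,r}|^2,$$
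$$\ell(k,r)=-\log q_{k,r}(y_{k,r}),\qquad\Lambda(k,r)=\ell(k,r)-\ell(0,s),\qquad F(k,r)=\mathbb E\Lambda(k,r).$$
By Lemma D1, $j$ is nonincreasing in both arguments, and
$$F(k,r')-F(k,r)=\frac12\int_r^{r'}j(k,v)\,dv.\tag{A1}$$
For $k<k'$, the difference $\Lambda(k',r)-\Lambda(k,r)$ is the information density of $(\beta_{k+1},\dots,\beta_{k'})$ and $y_{k',r}$ given $X$. In particular,
$$I_r:=I(\beta;y+B_r\mid X)=F(p,r)-F(0,r).$$
The chain rule and Lemma D1(c) give
$$0\le I-I_r\le I(B_r;\varepsilon+B_r)\le H(r).\tag{A2}$$
Finally, set
$$\bar I=\frac1s\int_s^{2s}I_r\,dr,\qquad V=\min_{0<t\le1}\{F(0,s+t)+\varphi(t)\},$$
$$e(k,r)=\frac1p\mathbb E\big||U_{k,r}|^2-j(k,r)\big|,\qquad d=\frac1p\sum_{k<p}\int_s^2e(k,r)\,dr .$$

Let $L=L(\varepsilon)$ be the label from Lemma B4. A superscript $L$ means that $M$ is replaced by the conditional law of $\varepsilon$ given $L$. Since $L$ is independent of $(\beta,X)$,
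$$\bar I\le\mathbb E\bar I^L\le\bar I+\mathrm{Ent}(L)=\bar I+o(p).\tag{A3}$$

**1. The upper bound in (1).** Apply Lemma B2 to each conditional law. By (A2), (A3) and Lemma B4,
$$I\le\mathbb E\min_{0<t\le1}\{A(t+2s)+\varphi(t)\}+H(2s)+o(p).$$
Let $a=\sqrt{2s}\le1/2$, and let $\widehat t$ minimize $\Psi$. If $\widehat t\ge a$, choose $t=\widehat t-2s$, so that $\varphi(t)-\varphi(\widehat t)\le pa$. Otherwise choose $t=a$, so that $\varphi(t)\le\varphi(\widehat t)$. In both cases the minimum above is at most $\min\Psi+A(2a)+pa$. Hence
$$I\le\mathbb E\min\Psi+2H(2a)+pa+o(p).$$

**2. The lower bound in (1).** Fix $K$ and $\eta$, and take $d_0$ from Lemma B3. Call a label bad if $j^L(0,s)>Kp$ or $d^L>d_0$. By Lemma B4, $\mathbb P(\text{bad})\le C/K+o(1)$. Lemma B3 and $\bar I^L\ge0$ give
$$\mathbb E\bar I^L\ge\mathbb EV^L-\mathbb E[V^L;\text{bad}]-\mathbb EF^L(0,2s)-\eta p.$$
For every $t_0\in(0,1]$ we have $V^L\le t_0j^L(0,s)/2+\varphi(t_0)$. Therefore
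$$\mathbb E[V^L;\text{bad}]\le Ct_0p+\varphi(t_0)\big(C/K+o(1)\big).$$
Lemma B4 also gives
$$\mathbb EV^L\ge\mathbb E\min\Psi-H(s)-o(p),\qquad\mathbb EF^L(0,2s)\le H(2s)+o(p).$$
Divide by $p$ and let $p\to\infty$, then $K\to\infty$, then $t_0,\eta\downarrow0$. With (A2) and (A3), this yields
$$I\ge\mathbb E\min\Psi-2H(2s)-o(p).$$
Letting $s\downarrow0$ in both bounds and using Assumption 2 proves (1).

**3. The estimation error.** Put $G(\gamma)=I_M(1/\gamma)+\frac p2\log\gamma$. By Lemma B5(a), $G$ is concave, with supergradient $\frac p2\mathrm{mmse}_M(1/\gamma)$. The function
$$\widetilde G(\gamma)=\mathbb E\min_{t>0}\Big\{A(t)-\frac p2\log t+\frac p2(\gamma t-1)\Big\}$$
is concave, with supergradient $\frac p2\mathbb E\,\widehat t_M(1/\gamma)$. By (1), $G-\widetilde G=o(p)$ at the three points $1/(c\tau)$, $1/\tau$ and $c/\tau$. Comparing the secant slopes between consecutive points gives (2). ∎

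### A.2 Proof of Corollary 1

Take $\tau=1$. It suffices to verify Assumption 2 and to show that $\mathbb E|A(t)-H(t)|=o(p)$ for each fixed $t$. Indeed, $A$ is monotone and $H(t+\eta)-H(t)\le H(\eta)$, so the approximation is then uniform on bounded intervals. This gives (1) with $H$ in place of $A$, and Step 3 above gives (2). Since $\mathbb EA(s)=H(s)$, we need only show that $A(t)-A(s)$ concentrates for fixed $s>0$.

In case (a), this difference is a sum of $n$ independent terms. By the Cauchy–Schwarz inequality and Lemma D1(d), its variance is at most $\frac94t\,j(0,s)=O(p)$.

In case (b), let $\bar h$ be the entropy rate, and let $h_m(t)$ be the entropy of the first $m$ coordinates of $\varepsilon+B_t$. Subadditivity gives
$$\limsup H(t)/n\le h_m(t)/m-\bar h.$$
Finite variance implies $h_m(t)\to h_m(0)$ as $t\downarrow0$. Letting $t\downarrow0$ and then $m\to\infty$ verifies Assumption 2. The process $\varepsilon+B_t$ is stationary and ergodic. By the Shannon–McMillan–Breiman theorem for densities [20], $-n^{-1}\log q_t(\varepsilon+B_t)$ converges in $L^1$ to its entropy rate. Lemma D1(b) now gives the required concentration. ∎

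### A.3 Proof of Theorem 2

Fisher information is convex, so every sequence in $\operatorname{conv}\mathcal M$ satisfies Assumption 2. Thus (2) holds uniformly over $\operatorname{conv}\mathcal M$. The lower bound follows because $\mathcal R(\mathcal M,\tau)\ge\mathrm{mmse}_M(\tau)$ for every mixture $M$.

For the upper bound, note that $H(t)<\infty$ implies $I(B_t;\varepsilon+B_t)<\infty$, which forces $M$ to have a density. The estimators with values in the ball of radius $2\sqrt\tau$ form a convex, weak-* compact subset of $L^\infty$. The risk is convex and weak-* lower semicontinuous in the estimator, and affine in $M$. By Fan's minimax theorem [21], the minimum over these estimators and the supremum over $\operatorname{conv}\mathcal M$ can be exchanged. Hence
$$\mathcal R(\mathcal M,\tau)\le\sup_{M\in\operatorname{conv}\mathcal M}\mathrm{mmse}_M(\tau)+o(\tau),$$
and (2) completes the proof. ∎

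### A.4 Proof of Theorem 3

**1. Part (a).** Write $\kappa=\kappa(\tau)$, and put $s=\kappa\tau$ and $b=\sqrt c$. Then $1+R/\sqrt s\le p\sqrt\kappa/\log^2n$. Lemma C1 therefore provides a family $\mathcal G$ with $\log|\mathcal G|=O(p\sqrt\kappa)=o(p)$. Let $Q$ be the uniform mixture of the laws $g_s^{\otimes n}$, $g\in\mathcal G$. Let $\mu_{\tau'}(X,y)$ be the posterior mean for noise law $Q$ and prior variance $\tau'$.

Draw $1/\tau'$ uniformly from $[1/(b\tau),1/\tau]$, and draw $\beta^+\sim\mathcal N(0,(\tau'-\tau)I/p)$. The estimator is
$$\mu_{\tau'}(X,\,y+B_s+X\beta^+)-\beta^+,$$
projected onto the ball of radius $2\sqrt\tau$.

Suppose first that the noise law is some $g\in\mathcal G$. Then $\mathrm{KL}(g_s^{\otimes n}\|Q)\le\log|\mathcal G|$, and Lemma B5 bounds the risk by $\mathrm{mmse}_{g_s}(b\tau)+o(\tau)$. For general $f$, the law $f_s^{\otimes n}$ is within $O(1/n)$ in total variation of some $g_s^{\otimes n}$. The risk is therefore at most $\mathrm{mmse}_{f_s}(b\tau)+o(\tau)$.

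By (A2), the mutual informations for $f$ and $f_s$ differ by at most $H(s)=o(p)$, at every prior variance. The secant comparison of Step 3 in A.1 gives
$$\mathrm{mmse}_{f_s}(b\tau)\le\mathrm{mmse}_f(c\tau)+o(\tau).$$

**2. Part (b).** Fix a smooth density $f^0$ supported in $[-1,1]$, with $J(f^0)<\infty$, equal to a constant $a>0$ on $[-\frac12,\frac12]$. Fix a smooth function $w\ne0$ supported in $(0,1)$, with $\int w=0$. Put $N=\lfloor c_1/\sqrt\tau\rfloor$ and $\lambda^2=Kp/n$, where $c_1$ is a small constant and $K$ a large one. For $\omega\in\{-1,1\}^N$, let
$$w_\omega(x)=\sum_{i=0}^{N-1}\omega_i\,w\big(N(x+\tfrac12)-i\big),\qquad f^\omega=f^0(1+\lambda w_\omega).$$
These are densities for large $p$, and they form the class $\mathcal F$. We have $J(f^\omega)\le C(1+\lambda^2N^2)$, so $n\tau J(f^\omega)=O(p)$ and Assumption 2 holds uniformly.

Let $t\le2\tau$ and $Y\sim f^\omega_t$. Plancherel's identity and $e^{-x}\ge1-x$ show that, for small $c_1$,
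$$-\mathbb Ew_\omega''(Y)\ge a\lambda\Big(\|w_\omega'\|_2^2-\frac t2\|w_\omega''\|_2^2\Big)-O(1)\ge c_2\lambda N^2.$$
Here we used $\lambda N^2\to\infty$. Also $\mathbb Ew_\omega'(Y)^2\le CN^2$. Integration by parts and the Cauchy–Schwarz inequality give
$$J(f_t^\omega)\ge\frac{(\mathbb Ew_\omega''(Y))^2}{\mathbb Ew_\omega'(Y)^2}\ge\frac{c_3Kp}{n\tau},$$
with $c_3$ independent of $K$. By (3) and Corollary 1, $\mathrm{mmse}_{f^\omega}(\tau)\le\tau/(c_3K)+o(\tau)$, uniformly in $\omega$. Choose $K=1/(c_3\eta)$.

Now let $M$ be the uniform mixture of the laws $(f^\omega)^{\otimes n}$. For independent uniform $\omega$ and $\omega'$,
$$\mathrm{KL}\big(M\|(f^0)^{\otimes n}\big)\le\log\mathbb E\Big(1+\frac{a\lambda^2\|w\|_2^2}N\sum_i\omega_i\omega_i'\Big)^n\le\frac{CK^2p^2}N=o(p).$$
Every one-dimensional marginal of $M$ is $f^0$. Subadditivity of entropy therefore gives
$$H(\tau)\le n\big(h(f^0_\tau)-h(f^0)\big)+o(p)\le\tfrac12n\tau J(f^0)+o(p)=o(p).$$
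Taking $t=\tau$ in (1) shows that $I_M(\tau)=o(p)$. By Lemma D2(c), $\mathrm{mmse}_M(\tau)\ge\tau-o(\tau)$. The zero estimator has risk $\tau$, which proves the claim. ∎

### A.5 Proof of Theorem 4

**1. Part (a).** Let $\tau=\Lambda t_*$ and $\epsilon>0$. By Assumption 3, if $\Lambda$ is large, every minimizer of $W(t)+pt/\tau$ is eventually at least $(1-\epsilon)t_*$. Corollary 1 with $c=2$ gives
$$\mathrm{mmse}_f(\tau)\ge(1-\epsilon-o(1))\,t_*.$$
On the event $|\beta|\le2\sqrt\tau$, the projection of any estimator has squared error at most $\min\{|\widehat\beta-\beta|^2,16\tau\}$. Averaging over the prior gives the lower bound $1-\epsilon$ for all $C\ge16\Lambda$.

**2. Selection of a candidate.** Write $\beta'=(\beta,0)$. The estimator of Theorem 3(a) is orthogonally equivariant when its randomization is rotated as well. By Assumption 4, the error $\theta-\beta'$ of each candidate $\theta$ thus has a rotation invariant law that does not depend on $\beta$.

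Apply Lemma D2(e) with tolerance $\eta^{1/8}$. For each candidate, the failure probability is at most $2\exp(-\eta^{5/4}p/12)$. There are at most $\exp(\eta^{3/2}p+o(p))$ candidates. For small $\eta$, with probability tending to one, we therefore have
$$|\widehat\beta_\eta-\beta|^2\le\frac{1+\eta^{1/8}}{1-\eta^{1/8}}\min_\theta|\theta-\beta'|^2.\tag{A4}$$

**3. Existence of a good candidate.** For large $p$, the grid contains some $\tau\in[\eta^{-2}t_*,2\eta^{-2}t_*]$. Consider an ideal candidate built from $\zeta\sim\mathcal N(\beta',\tau I/p')$, and let $S$ be its conditional mean squared error given $(X',\varepsilon)$. The vector $\beta'-\zeta$ has exactly the Gaussian prior. Theorem 3(a) and Corollary 1, applied with $p'$ columns, give $\mathbb ES\le t'+o(t_*)$, where $t'\le4\tau$ minimizes
$$W(t)-\frac{p'-p}2\log t+\frac{p't}{8\tau}.$$
Between $t_*$ and $4\tau$, the middle term varies by $O(p\eta\log(1/\eta))$, and the last term increases. By Assumption 3, for any $\epsilon>0$ and all sufficiently small $\eta$, we eventually have $t'\le(1+\epsilon)t_*$.

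Given $(X',\varepsilon)$, Markov's inequality shows that the ideal candidate has squared error at most $(1+\eta)S$ with probability at least $\eta/2$. By the Cauchy–Schwarz inequality, an actual candidate does so with probability at least
$$\frac{\eta^2}4\exp\big(-p'|\widetilde\theta-\beta'|^2/\tau\big).$$
On the event $|\widetilde\theta-\beta'|^2\le\eta^{-1/4}t_*$, this is at least $\frac14\eta^2\exp(-p'\eta^{7/4})$. One of the $\lceil\exp(\eta^{3/2}p)\rceil$ conditionally independent candidates then succeeds with probability tending to one.

By Assumption 4, the limiting probability of the complementary event vanishes as $\eta\downarrow0$. Combining this with (A4), and bounding the loss by $C$ on the exceptional events, proves (b). ∎

## Appendix B: Lemmas used in the proofs of theorems

Lemmas B1–B4 use the notation of A.1, with $\tau=1$. The first three hold for every noise law.

**Lemma B1.** *Let $z=j(k,r)/p$.*

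*(a) $F(k+1,r)-F(k,r)\le\frac12\log(1+z)$.*

*(b) Let $p\rho^2\sim\chi^2_m$, and put*
$$\Delta=j(k,r)-j(k,r+\rho^2),\qquad D(k,r)=\frac1p\mathbb E\big[(1+p\rho^2/m)\Delta\big].$$
*For all $K,\eta>0$ there are $m$ and $C_0$, depending only on $(K,\eta)$, such that, if $z\le K$ and $k+m\le p$,*
$$F(k+m,r)-F(k,r)\ge\frac m2\log(1+z)-m\big(\eta+C_0e(k,r)+C_0D(k,r)\big).$$

*Proof.* (a) The posterior density of $\beta_{k+1}$ given $(X,y_{k+1,r})$ has expected Fisher information
$$p+\mathbb E(x_{k+1}^TU_{k,r})^2=p+j(k,r).$$
Apply Lemma D2(d) and Jensen's inequality.

(b) Let $x$ be the matrix of the $m$ new columns, and let $b$ be their coefficient vector. Put $\rho=|b|$, $\sigma=b/\rho$ and $\xi=x\sigma$. Then
$$Y:=y_{k+m,r}=y_{k,r}+\rho\xi,$$
where $\xi$ is standard Gaussian and independent of $(b,y_{k,r},x_1,\dots,x_k)$. Define
$$U=-\nabla\log q_{k,r+\rho^2}(Y),\qquad u=U/|U|,\qquad T=x^Tu,$$
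taking $u$ to be a fixed unit vector if $U=0$. Given $b$, the matrix $x-\xi\sigma^T$ is independent of $(\xi,u)$. Thus $T$ is the sum of $(\xi^Tu)\sigma$ and a standard Gaussian vector in $\sigma^\perp$.

By Lemma D1(a), the conditional law of $\xi$ given $(Y,\rho,x_1,\dots,x_k)$ has mean $\rho U$. By Lemma D1(b), its expected relative entropy with respect to $\mathcal N(\rho U,I)$ is
$$\mathbb E\Big[\frac12\int_r^{r+\rho^2}j(k,v)\,dv-\frac{\rho^2}2j(k,r+\rho^2)\Big]\le\frac12\mathbb E[\rho^2\Delta].$$
Apply the entropy inequality $\mathbb E_Pg\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^g$ with $g=((\xi-\rho U)^Tu)^2/4$. It gives
$$\mathbb E\big((\xi-\rho U)^Tu\big)^2\le2\mathbb E[\rho^2\Delta]+2.$$
Abbreviating $e=e(k,r)$ and $D=D(k,r)$, we obtain
$$\mathbb E|T|^2\le m(1+z+D+1/m).$$

Next, $\mathbb E|U-U_{k,r}|^2=\mathbb E\Delta\le pD$. Also $\mathbb E|U_{k,r}|\ge\sqrt p(\sqrt z-\sqrt e)$ and $(\mathbb E\rho)^2\ge(m-1)/p$. Therefore
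$$\mathbb E[\sigma^TT]=\mathbb E[\rho|U|]\ge\sqrt{m-1}\,(\sqrt z-\sqrt e)-\sqrt{mD}.$$

Let $\rho'$ be an independent copy of $\rho$, and put $b'=\rho'\sigma$. This vector is Gaussian, and
$$F(k+m,r)-F(k,r)=I(b;Y\mid X)\ge I(\sigma;Y\mid X,\rho)\ge I(b';T).$$
By Lemma D2(c), applied to the best multiple of $T$, the last quantity is at least $-\frac m2\log(1-\chi^2)$, where
$$\chi=\frac{\mathbb E[b'^TT]}{(\mathbb E|b'|^2\,\mathbb E|T|^2)^{1/2}}\ge\sqrt{1-\tfrac1m}\;\frac{\big(\sqrt{1-1/m}\,(\sqrt z-\sqrt e)-\sqrt D\big)_+}{\sqrt{1+z+D+1/m}} .$$
As $(1/m,e,D)\to0$, the right side tends to $\sqrt{z/(1+z)}$, uniformly for $z\le K$. Hence there are $m$ and $\eta'>0$ such that the increment is at least $\frac m2\log(1+z)-m\eta$ whenever $e+D\le\eta'$. The increment is always nonnegative, so $C_0=K/\eta'$ covers the remaining case. ∎

**Lemma B2.** *For every $t\in(0,1]$,*
$$\bar I\le F(0,2s+t)+\varphi(t)+\frac{j(0,s)}{2ps}.$$

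*Proof.* For $z\ge0$ we have $\frac12\log(1+z)\le\varphi(t)/p+tz/2$. Put $r_k=r+(p-k)t/p$. By Lemma B1(a) and (A1),
$$F(k+1,r_{k+1})-F(k,r_k)\le\frac{\varphi(t)}p+\frac t{2p}\big(j(k,r_{k+1})-j(k,r_k)\big).$$
By monotonicity, for every $v>0$,
$$\int_s^\infty\big(j(k,r)-j(k,r+v)\big)\,dr\le v\,j(0,s).\tag{B1}$$
Sum the previous inequality over $k$, average over $r\in[s,2s]$, and apply (B1). Finally, use $F(0,r+t)-F(0,r)\le F(0,2s+t)$. ∎

**Lemma B3.** *For all $K,\eta>0$ there are $d_0>0$ and $p_0$, depending only on $(s,K,\eta)$, with the following property. If $p\ge p_0$, $j(0,s)\le Kp$ and $d\le d_0$, then*
$$\bar I\ge V-F(0,2s)-\eta p.$$

*Proof.* Take $m$ and $C_0$ from Lemma B1(b), with $\eta/2$ in place of $\eta$. Write $p=mP+m'$ with $0\le m'<m$. Start at $(mP,r)$, with $r\in[s,2s]$, and move repeatedly from $(k+m,v)$ to $(k,v')$, where
$$v'=v+\frac mp\theta,\qquad\theta=\frac1{1+j(k,v)/p}.$$
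The second coordinate stays in $[s,2]$. By Lemma B1(b) and (A1),
$$F(k+m,v)-F(k,v')\ge\frac mp\varphi(\theta)-m\Big(\frac\eta2+C_0e(k,v)+C_0D(k,v)\Big).\tag{B2}$$

Let $t=(m'+m\sum\theta)/p\in(0,1]$, where the sum runs over the $P$ steps. Since $\varphi$ is convex and $\varphi(1)=0$, the main terms in (B2) sum to at least $\varphi(t)$. The path ends at $(0,r+t-m'/p)$. As $F(p,r)\ge F(mP,r)$, we obtain
$$I_r\ge F(0,r+t)-F(0,r)+\varphi(t)-Km-\mathcal E(r)\ge V-F(0,2s)-Km-\mathcal E(r),$$
where $\mathcal E(r)$ is the sum of the error terms in (B2).

Because $j(k,\cdot)$ is nonincreasing, each map $v\mapsto v'$ is increasing and does not decrease distances. If $r$ is uniform on $[s,2s]$, the value of $v$ at each step therefore has a density bounded by $1/s$. By (B1), $\int_s^2D(k,v)\,dv\le4Km/p$. Consequently,
$$\frac1s\int_s^{2s}\mathcal E(r)\,dr\le\frac{\eta p}2+\frac{C_0m}s\,(pd+4K).$$
Choose $d_0$ small and $p_0$ large. ∎

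**Lemma B4.** *Under Assumption 2, there is a countably valued function $L=L(\varepsilon)$ such that*
$$\mathrm{Ent}(L)=o(p),\qquad\mathbb Ej^L(0,s)=O(p),\qquad\mathbb Ed^L=o(1),$$
$$\mathbb E\sup_{s\le t\le2}\big|A(t)-A(s)-F^L(0,t)\big|=o(p).$$

*Proof.* Constants may depend on $s$ and on a bound for $H(1)/p$. In particular, $j(0,s)\le2H(s)/s\le Cp$. We take $r\in[s,3]$.

*Step 1: concentration given the noise.* Let $X_k$ and $\beta^k$ denote the first $k$ columns and coefficients. Let $\langle\cdot\rangle$ denote the average over $b$ drawn from the posterior of $\beta^k$ given $(X,y_{k,r})$. Put $u(b)=-\nabla\log q_{0,r}(y_{k,r}-X_kb)$.

For fixed $\varepsilon$, $\ell(k,r)$ is a function of the standard Gaussian variables $B_r/\sqrt r$, $\sqrt p\,\beta^k$ and $X_k$. It has at most polynomial growth. Its gradients in these variables are, respectively,
$$\sqrt r\,U_{k,r},\qquad p^{-1/2}X_k^TU_{k,r}=\sqrt p\,\langle b\rangle,\qquad U_{k,r}(\beta^k)^T-\langle u(b)b^T\rangle .$$
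The middle identity follows by Gaussian integration by parts in $b$. The tower property gives $\mathbb E\langle|u(b)|^2\rangle=j(0,r)$ and $\mathbb E\langle|b|^2\rangle\le1$. Each gradient therefore has expected norm $O(\sqrt p)$. By Lemma D2(b),
$$\mathbb E\big|\Lambda(k,r)-\mathbb E[\Lambda(k,r)\mid\varepsilon]\big|\le C\sqrt p.\tag{B3}$$

*Step 2: the label.* Increments of $\Lambda$ in either argument are information densities. Lemmas D2(a) and B1(a), together with (A1), give
$$\mathbb E|\Lambda(k,r)-\Lambda(k',r')|\le C\big(1+|k-k'|+p|r-r'|\big).\tag{B4}$$
Take a grid with mesh $\lceil p^{3/4}\rceil$ in $k$ and $p^{-1/4}$ in $r$. It has $O(\sqrt p)$ points. Let $L$ list the integers
$$\big\lfloor p^{-3/4}\,\mathbb E[\Lambda(k,r)\mid\varepsilon]\big\rfloor$$
at the grid points. Each has mean absolute value $O(p^{1/4})$, and hence entropy $O(\log p)$. Thus $\mathrm{Ent}(L)=O(\sqrt p\log p)$.

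The difference $\ell(k,r)-\ell^L(k,r)$ is the information density of $L$ and $(X,y_{k,r})$. Its $L^1$ norm is at most $\mathrm{Ent}(L)+2$. By (B3) and (B4), $\Lambda(k,r)$ and $\Lambda^L(k,r)$ are therefore both within $Cp^{3/4}$, in $L^1$, of the same function of $L$. Taking conditional means given $L$, we get, for every $(k,r)$,
$$\mathbb E|\Lambda(k,r)-F^L(k,r)|+\mathbb E|\Lambda^L(k,r)-F^L(k,r)|\le Cp^{3/4}.\tag{B5}$$
Moreover,
$$\frac s4\,\mathbb Ej^L(0,s)\le I(B_s-B_{s/2};\varepsilon+B_s\mid L)\le H(s)+\mathrm{Ent}(L)\le Cp.$$

*Step 3: the length of the score.* Let $v=p^{-1/8}$ and $\bar j(r)=\mathbb Ej^L(k,r)$. For $r\le2$, Lemma D1(b) and (B5) give
$$\mathbb E\Big|\int_r^{r+v}\big(|U^L_{k,t}|^2-j^L(k,t)\big)\,dt\Big|\le Cp^{3/4}.$$
By Lemma D1(a) and the Cauchy–Schwarz inequality, the integrand differs from its value at $t=r$ by at most $3\{\bar j(r)(\bar j(r)-\bar j(r+v))\}^{1/2}$ in $L^1$. Hence
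$$p\,\mathbb Ee^L(k,r)\le Cp^{7/8}+C\{p\,(\bar j(r)-\bar j(r+v))\}^{1/2}.$$
Integrating over $r$ and using (B1) gives $\mathbb Ed^L\le Cp^{-1/16}$.

*Step 4: the potential.* Lemma D1(b) and (B5) give $\mathbb E|A(t)-A(s)-F^L(0,t)|\le Cp^{3/4}$ for each $t\in[s,2]$. Both functions of $t$ are nondecreasing, and $F^L(0,\cdot)$ has Lipschitz constant at most $j^L(0,s)/2$. A grid of mesh $p^{-1/8}$ bounds the expected supremum by $Cp^{7/8}$. ∎

**Lemma B5.** *Suppose that $I_M$ is finite, and let $0<\gamma<\gamma'$.*

*(a) The function $\mathrm{mmse}_M$ is nondecreasing, and*
$$I_M(1/\gamma')-I_M(1/\gamma)+\frac p2\log\frac{\gamma'}\gamma=\frac p2\int_\gamma^{\gamma'}\mathrm{mmse}_M(1/g)\,dg.$$

*(b) Let $Q$ have a positive bounded density. Let $\mathrm{mse}_Q(\tau)$ be the risk, under noise law $M$, of the posterior mean computed with noise law $Q$. Then*
$$\frac p2\int_\gamma^{\gamma'}\big(\mathrm{mse}_Q(1/g)-\mathrm{mmse}_M(1/g)\big)\,dg\le\mathrm{KL}(M\|Q).$$

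*Proof.* Start with prior variance $1/\gamma$, and reveal a Gaussian observation $\zeta$ of $\beta$ with precision $p(g-\gamma)$. Given $\zeta$, the prior is isotropic Gaussian with total variance $1/g$ and a known mean. The contribution of that mean can be subtracted from $y$, which leaves the original model at variance $1/g$. This proves monotonicity.

For the identity in (a), expand $I(\beta;y,\zeta\mid X)$ in both orders, and apply Lemma D3 conditionally on $(X,y)$. For (b), the same lemma identifies the left side with the conditional relative entropy of $\zeta$ given $(X,y)$ under the two noise laws. By the chain rule and data processing, this is at most $\mathrm{KL}(M\|Q)$. ∎

## Appendix C: Approximation of smoothed densities

The following is the moment matching argument of [22].

**Lemma C1.** *Suppose that $1+R/\sqrt s=O(n)$. There is a finite family $\mathcal G$ of laws with*
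$$\log|\mathcal G|\le C(1+R/\sqrt s)\log^2n$$
*such that every law $f$ with mass at most $n^{-2}$ outside $[-R,R]$ satisfies $\|f_s-g_s\|_1\le Cn^{-2}$ for some $g\in\mathcal G$.*

*Proof.* Condition $f$ on $[-R,R]$, and divide this interval into $\lceil2R/\sqrt s\rceil$ cells of length at most $\sqrt s$. In each cell, use Carathéodory's theorem to replace $f$ by at most $k+1$ atoms with the same mass and the same first $k$ moments.

The Hermite expansion about the centre of a cell bounds the $L^1$ error after smoothing by the mass of the cell times
$$\Big(\sum_{i>k}4^{1-i}/i!\Big)^{1/2}.$$
For $k=\lceil3\log n\rceil$, the total error is $O(n^{-2})$. Now round the locations to multiples of $n^{-2}\sqrt s$ and the weights to multiples of $n^{-4}$, keeping total mass one. This adds an error $O(n^{-2})$, and each atom is described by $O(\log n)$ bits. ∎

## Appendix D: Auxiliary lemmas

**Lemma D1.** *Let $Z$ be a random vector independent of $B$. Let $q_t$ be the density of $Y_t=Z+B_t$, and put $U_t=-\nabla\log q_t(Y_t)$ and $j(t)=\mathbb E|U_t|^2$. The following hold for $0<s<t$, also conditionally on any variable that is, jointly with $Z$, independent of $B$.*

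*(a) $\mathbb E[B_t-B_s\mid Y_t]=(t-s)U_t$ and $\mathbb E[U_s\mid Y_t]=U_t$. In particular, $\mathbb E|U_s-U_t|^2=j(s)-j(t)$. The quantity $j(t)$ is convex in the law of $Z$, and does not increase when an independent vector is added to $Z$.*

*(b) The information density of $B_t-B_s$ and $Y_t$ is*
$$\log q_s(Y_s)-\log q_t(Y_t)=\frac12\int_s^t|U_r|^2\,dr+N,\qquad\mathbb EN=0,\quad\mathbb EN^2=\int_s^tj(r)\,dr.$$

*(c) $I(B_t;Y_t)\le\frac12\int_0^tj(r)\,dr$.*

*(d) In dimension one, $\int_s^\infty\mathbb EU_r^4\,dr\le9j(s)$.*

*Proof.* Part (a) consists of the usual convolution identities for scores [23]. For (b), the time reversal of $Y$ is a diffusion with drift $\nabla\log q_r$ [24]. Apply Itô's formula and $\partial_rq_r=\frac12\Delta q_r$; see also [25]. Part (c) follows from (b) as $s\downarrow0$, by lower semicontinuity of mutual information.

For (d), let $U'_r=-(\log q_r)''(Y_r)$. Integration by parts gives $\mathbb EU_r^4=3\mathbb E[U_r^2U_r']$, so $\mathbb EU_r^4\le9\mathbb E(U_r')^2$. Finally, $\mathbb E(U_r')^2=-j'(r)$ [26]. ∎

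**Lemma D2.**

*(a) An information density $i$ satisfies $\mathbb E|i|\le\mathbb Ei+2$.*

*(b) If $Z$ is standard Gaussian and $g$ is smooth and integrable, then $\mathbb E|g(Z)-\mathbb Eg(Z)|\le\sqrt{\pi/2}\;\mathbb E|\nabla g(Z)|$.*

*(c) If $b\sim\mathcal N(0,aI_m)$, then $I(b;T)\ge\frac m2\log(ma/\mathbb E|b-T|^2)$ for every random vector $T$ in $\mathbb R^m$.*

*(d) A density $f$ on $\mathbb R$ with finite variance satisfies $h(f)\ge\frac12\log(2\pi e/J(f))$.*

*(e) Let $v$ be uniform on the unit sphere of $\mathbb R^{p}$, and let $v_S$ consist of $m$ fixed coordinates. For $0<\epsilon<1$,*
$$\mathbb P\big(\big|\tfrac pm|v_S|^2-1\big|>\epsilon\big)\le2e^{-m\epsilon^2/12}.$$

Part (a) follows from $\mathbb Ee^{-i}\le1$. Part (c) follows from the maximum entropy property of the Gaussian law. Parts (b), (d) and (e) are in [27], [23] and [28], respectively.

**Lemma D3** [29, 30]. *Let $P$ and $Q$ be laws of a vector $b$ with finite second moments, and let $\zeta_\lambda=\sqrt\lambda\,b+Z$ with $Z$ standard Gaussian. Let $m_P(\lambda)$ and $m_Q(\lambda)$ be the mean squared errors, under $P$, of the posterior means computed from $P$ and from $Q$. Then*
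$$I_P(b;\zeta_\lambda)=\frac12\int_0^\lambda m_P,\qquad\mathrm{KL}(P_{\zeta_\lambda}\|Q_{\zeta_\lambda})=\frac12\int_0^\lambda(m_Q-m_P).$$
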